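# A Short Proof of the Formulas for Locally Measured Hockey-Stick Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measured hockey-stick divergence gives the best privacy parameters attainable against an adversary with limited measurements. Nuradha, Singh, and Wilde evaluated it for Werner states and found one value for every measurement class from local measurements with post-processing to positive-partial-transpose (PPT) measurements. We prove their formula in a few lines by writing each Werner state as a mixture of the antisymmetric state and the partial transpose of the maximally entangled state. The proof needs no twirling, classification of invariant operators, or case analysis. The same argument gives their formulas for isotropic states and depolarizing channels. For channels, it avoids the reduction to Choi states and shows that every pure input is optimal.

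## I. Introduction

How well two quantum states can be told apart depends on which measurements are available. Werner states [1] are a standard example: two of them can be orthogonal and yet look almost the same to parties limited to local operations and classical communication (LOCC) [2].

Nuradha, Singh, and Wilde [3] quantified this effect with the measured hockey-stick divergence and applied it to quantum pufferfish privacy [4]. Their paper labels no result as a theorem. We take its main result to be the exact formula for Werner states [3, Proposition 5], which underlies its separation between restricted and unrestricted privacy. We also treat the companion formulas for isotropic states and depolarizing channels [3, Propositions 14 and 12]. In [3], each state formula is proved by twirling and then bounding the result in three cases. The channel formula also relies on data processing under PPT-preserving channels and on a reduction for covariant channels.

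The closest earlier work, and the shortest earlier route to the state formulas that we know, is that of Virmani and Plenio [5, Secs. III–IV]. They classified the PPT measurements with Werner or isotropic symmetry and simulated each one by comparing local outcomes in the computational basis. Symmetry reductions of this kind also appear in [2], [6], [7, App. B], and [8, App. C]. Matthews, Piani, and Watrous [9, Sec. 4.2] treated the two Werner–Holevo channels at equal priors without twirling. They used the fact that PPT operators have nonnegative overlap with the swap operator, which is also used in [3] and here.

In this paper, we decompose the states and leave the measurement arbitrary. A PPT measurement assigns probabilities to partial transposes of states as well as to states. In each of the three problems, the states to be compared turn out to be mixtures of two such operators, and a local measurement separates those two perfectly. The divergence is then that of one classical bit. The formulas and the optimal measurement are known, and our contribution is this proof. Remark 1 compares it step by step with [5].

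We first prove the Werner formula. Next, we deduce its consequence for privacy. Lastly, we treat depolarizing channels. No result of [3], or of the other works above, is assumed.

## II. Notations and Definitions

*1) Notations:* All systems are finite dimensional, and $d\geq 2$. The partial transpose $T_B$ preserves the trace, is its own inverse, and satisfies
$$
\operatorname{Tr}[M\,T_B(Z)]=\operatorname{Tr}[T_B(M)\,Z]. \tag{1}
$$
On $\mathbb C^d\otimes\mathbb C^d$, define the swap operator, the maximally entangled state, and the projection onto equal outcomes by
$$
F:=\sum_{i,j}|ij\rangle\langle ji|,\qquad
\Phi:=\frac1d\sum_{i,j}|ii\rangle\langle jj|,\qquad
P:=\sum_i|ii\rangle\langle ii|.
$$
These definitions give
$$
T_B(\Phi)=F/d,\qquad PF=P,\qquad \operatorname{Tr}[P]=d. \tag{2}
$$

*2) Measurement Classes:* The class $\mathcal M_{\mathrm{LO}^\star}$ consists of the operators $\sum_{i,j}t_{ij}\,E_i\otimes G_j$, where $\{E_i\}_i$ and $\{G_j\}_j$ are positive operator-valued measures and $t_{ij}\in[0,1]$. It contains $0$ and $P$, and it is closed under $M\mapsto I-M$. The PPT class is
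$$
\mathcal M_{\mathrm{PPT}}:=\{M:\ 0\le M\le I,\ \ 0\le T_B(M)\le I\}.
$$
We call a class $\mathcal M$ *admissible* if
$$
\mathcal M_{\mathrm{LO}^\star}\subseteq\mathcal M\subseteq\mathcal M_{\mathrm{PPT}}.
$$
The state formulas in [3] concern $\mathrm{LO}^\star$, one-way LOCC, LOCC, and PPT measurements. All four classes are admissible: for an LOCC measurement, $M$ and $I-M$ are sums of tensor products of positive semi-definite operators, and so they stay positive under $T_B$.

*3) Hockey-Stick Divergences:* For states $\rho,\sigma$ and $\gamma\ge1$, the measured hockey-stick divergence [3, Definition 1] is
$$
E^{\mathcal M}_\gamma(\rho\Vert\sigma):=\sup_{M:\ M,\,I-M\in\mathcal M}\operatorname{Tr}[M(\rho-\gamma\sigma)].
$$
Its classical counterpart, for two bits with biases $a,b\in[0,1]$, is
$$
e_\gamma(a\Vert b):=\max\{0,\ a-\gamma b,\ (1-a)-\gamma(1-b)\}.
$$

## III. Special Classes of States

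In this section, we give the complete proof of the Werner formula. We state its first half separately so that it can be reused.

**Lemma 1** (Reduction to One Bit). *Let $\mathcal M$ be admissible and $\gamma\ge1$. Let each of $X$ and $Y$ be either a state or the partial transpose of a state. Suppose that*
$$
\rho=aX+(1-a)Y,\qquad \sigma=bX+(1-b)Y
$$
*are states, where $a,b\in[0,1]$. Then*
$$
E^{\mathcal M}_\gamma(\rho\Vert\sigma)\le e_\gamma(a\Vert b).
$$
*Equality holds if some $Q\in\mathcal M_{\mathrm{LO}^\star}$ satisfies $\operatorname{Tr}[QX]=1$ and $\operatorname{Tr}[QY]=0$.*

*Proof:* Let $M\in\mathcal M_{\mathrm{PPT}}$. By (1), each of $x:=\operatorname{Tr}[MX]$ and $y:=\operatorname{Tr}[MY]$ is the expectation of $M$ or $T_B(M)$ in a state, so $x,y\in[0,1]$. Set $u:=a-\gamma b$ and $v:=(1-a)-\gamma(1-b)$. Then
$$
\operatorname{Tr}[M(\rho-\gamma\sigma)]=xu+yv\le\max\{0,u,v,u+v\}=e_\gamma(a\Vert b),
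$$
because a linear function on the unit square is maximized at a corner, and $u+v=1-\gamma\le0$. If $Q$ exists, then since $\operatorname{Tr}[X]=\operatorname{Tr}[Y]=1$, the $\mathrm{LO}^\star$ operators $0$, $Q$, and $I-Q$ attain $0$, $u$, and $v$. ∎

The Werner states are
$$
\omega^p:=p\,\Theta+(1-p)\,\Theta^\perp,\qquad
\Theta:=\frac{I+F}{d(d+1)},\qquad
\Theta^\perp:=\frac{I-F}{d(d-1)},
$$
where $p\in[0,1]$.

**Proposition 1** (Werner States [3, Proposition 5]). *For $p,q\in[0,1]$, $\gamma\ge1$, and every admissible $\mathcal M$,*
$$
E^{\mathcal M}_\gamma(\omega^q\Vert\omega^p)
=\max\left\{0,\ \frac{2(q-\gamma p)}{d+1},\ 1-\gamma-\frac{2(q-\gamma p)}{d+1}\right\}.
$$

*Proof:* Dividing $I+F=2F+(I-F)$ by $d(d+1)$ gives $\Theta=\frac{2}{d+1}\frac Fd+\frac{d-1}{d+1}\Theta^\perp$. Hence
$$
\omega^p=\frac{2p}{d+1}\,\frac Fd+\left(1-\frac{2p}{d+1}\right)\Theta^\perp. \tag{3}
$$
By (2), $F/d$ is the partial transpose of a state, $\operatorname{Tr}[PF/d]=1$, and $\operatorname{Tr}[P\Theta^\perp]=0$. Lemma 1 with $X=F/d$, $Y=\Theta^\perp$, and $Q=P$ yields the value $e_\gamma\big(\frac{2q}{d+1}\big\Vert\frac{2p}{d+1}\big)$, which is the stated maximum. ∎

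**Remark 1** (Comparison with the Symmetry Argument). Deriving Proposition 1 along the lines of [5] takes four steps before the maximization over the square:

1. Average $M$ over $U\otimes U$, and check that this preserves its statistics and the PPT constraints.
2. Invoke the classification of $U\otimes U$-invariant operators.
3. Find the spectrum of the partial transpose, to turn the constraints into scalar inequalities.
4. Solve for $x$ and $y$ such that $xP+y(I-P)$ has the same average as $M$, and check that they lie in $[0,1]$.

The resulting numbers [5, Eq. (21)] equal the $x$ and $y$ in Lemma 1, so (3) can be seen as the dual form of that simulation. Here they are probabilities by definition, for arbitrary $M$, and the identity $I+F=2F+(I-F)$ replaces all four steps. Since no invariance is used, the argument also applies to states without these symmetries. Section V depends on this.

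**Remark 2** (Isotropic States). Replacing $X$ and $Y$ by their partial transposes gives the formula for isotropic states. See Appendix A.

## IV. Applications to Privacy

In this section, we recover the privacy guarantee for Werner states [3, Proposition 7], together with its tightness.

A channel $\mathcal A$ is $(\varepsilon,\delta)$-locally differentially private under $(\mathcal M,\mathcal S)$ if
$$
\operatorname{Tr}[M\mathcal A(\rho)]\le e^\varepsilon\operatorname{Tr}[M\mathcal A(\sigma)]+\delta
$$
whenever $\rho,\sigma\in\mathcal S$ and $M,I-M\in\mathcal M$ [3, Definition 2]. Moving the first term on the right to the left shows that the least valid $\delta$ is
$$
\sup_{\rho,\sigma\in\mathcal S}E^{\mathcal M}_{e^\varepsilon}(\mathcal A(\rho)\Vert\mathcal A(\sigma)),
$$
as observed in [3, Proposition 6].

**Proposition 2** (Privacy for Werner States). *Let $\mathcal S=\{\omega^p:p\in[0,1]\}$ and $\varepsilon\ge0$. For the identity channel, the least valid $\delta$ is $2/(d+1)$ if $\mathcal M$ is admissible, and it is $1$ if all measurements are allowed.*

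*Proof:* The biases in (3) lie in $[0,2/(d+1)]$, and $e_\gamma(a\Vert b)\le|a-b|$ for $\gamma\ge1$. Thus the value in Proposition 1 is at most $2/(d+1)$, with equality at $q=1$, $p=0$. Without restrictions, the projection $(I+F)/2$ has probability one in $\omega^1$ and probability zero in $\omega^0$. ∎

## V. Measured Channel Divergences

In this section, we apply Lemma 1 to channel outputs. For channels $\mathcal P$ and $\mathcal Q$ from $A$ to $B$, define [3, Definition 3]
$$
E^{\mathcal M}_\gamma(\mathcal P\Vert\mathcal Q):=\sup_{\rho_{RA}}
E^{\mathcal M}_\gamma\big((\mathrm{id}_R\otimes\mathcal P)(\rho)\,\big\Vert\,(\mathrm{id}_R\otimes\mathcal Q)(\rho)\big). \tag{4}
$$
The reference system $R$ has arbitrary finite dimension, and $\mathcal M$ refers to the partition $R:B$. The depolarizing channel on $\mathbb C^d$ is
$$
\mathcal A^p_{\mathrm{Dep}}(Z):=(1-p)Z+p\operatorname{Tr}[Z]\,I/d .
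$$

**Proposition 3** (Depolarizing Channels). *For $p,q\in[0,1]$, $\gamma\ge1$, and every admissible $\mathcal M$,*
$$
E^{\mathcal M}_\gamma\big(\mathcal A^q_{\mathrm{Dep}}\big\Vert\mathcal A^p_{\mathrm{Dep}}\big)
=\max\left\{0,\ 1-q-\gamma(1-p)+\frac{q-\gamma p}{d},\ \frac{d-1}{d}(q-\gamma p)\right\}.
$$
*Moreover, every pure state $\rho_{RA}$ attains the supremum in (4).*

*Proof:* Every output is a mixture of the input and the partial transpose of a state, with weights that do not depend on the input. Lemma 1 therefore bounds all inputs at once. See Appendix B for the computation. ∎

**Remark 3** (Optimal Inputs). The formula for $\mathcal M=\mathcal M_{\mathrm{PPT}}$ is [3, Proposition 12]. Its proof there begins by showing that a maximally entangled input is optimal [3, Appendices I and J]. That step is unnecessary here, since a product input does equally well. The same uselessness of entanglement was found in [9] for the two Werner–Holevo channels at $\gamma=1$.

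## VI. Concluding Remarks and Future Work

We derived the formulas of [3] for Werner states, isotropic states, and depolarizing channels from one maximization over the unit square. In each case it was enough to allow a partially transposed state as an endpoint of the family.

Like those formulas, the argument concerns a single copy, and it does not tensorize as it stands. The operator $(F/d)_{A_1B_1}\otimes\Theta^\perp_{A_2B_2}$ has overlap $-1/d^3$ with the local measurement operator $\Phi_{A_1A_2}\otimes\Phi_{B_1B_2}$. It would be interesting to know whether other decompositions simplify the many-copy results of [6] and [8].

## References

[1] R. F. Werner, "Quantum states with Einstein-Podolsky-Rosen correlations admitting a hidden-variable model," *Physical Review A*, vol. 40, pp. 4277–4281, 1989.

[2] D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, "Quantum data hiding," *IEEE Transactions on Information Theory*, vol. 48, no. 3, pp. 580–598, 2002.

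[3] T. Nuradha, V. Singh, and M. M. Wilde, "Measured hockey-stick divergence and its applications to quantum pufferfish privacy," in *IEEE International Symposium on Information Theory*, 2025. arXiv:2501.12359.

[4] T. Nuradha, Z. Goldfeld, and M. M. Wilde, "Quantum pufferfish privacy: A flexible privacy framework for quantum systems," *IEEE Transactions on Information Theory*, vol. 70, no. 8, pp. 5731–5762, 2024.

[5] S. Virmani and M. B. Plenio, "Construction of extremal local positive-operator-valued measures under symmetry," *Physical Review A*, vol. 67, p. 062308, 2003. arXiv:quant-ph/0212020.

[6] W. Matthews and A. Winter, "On the Chernoff distance for asymptotic LOCC discrimination of bipartite quantum states," *Communications in Mathematical Physics*, vol. 285, pp. 161–174, 2009. arXiv:0710.4113.

[7] L. Lami, C. Palazuelos, and A. Winter, "Ultimate data hiding in quantum mechanics and beyond," *Communications in Mathematical Physics*, vol. 361, pp. 661–708, 2018. arXiv:1703.03392.

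[8] T. Rippchen, S. Sreekumar, and M. Berta, "Locally-measured Rényi divergences," 2024. arXiv:2405.05037.

[9] W. Matthews, M. Piani, and J. Watrous, "Entanglement in channel discrimination with restricted measurements," *Physical Review A*, vol. 82, p. 032302, 2010. arXiv:1004.0888.

[10] M. Horodecki and P. Horodecki, "Reduction criterion of separability and limits for a class of distillation protocols," *Physical Review A*, vol. 59, pp. 4206–4216, 1999.

[11] R. F. Werner and A. S. Holevo, "Counterexample to an additivity conjecture for output purity of quantum channels," *Journal of Mathematical Physics*, vol. 43, pp. 4353–4357, 2002.

## Appendix

### A. Isotropic States

The isotropic states [10] are $\zeta^p:=p\,\Phi+(1-p)\frac{I-\Phi}{d^2-1}$, where $p\in[0,1]$.

**Proposition 4** (Isotropic States [3, Proposition 14]). *For $p,q\in[0,1]$, $\gamma\ge1$, and every admissible $\mathcal M$,*
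$$
E^{\mathcal M}_\gamma(\zeta^q\Vert\zeta^p)
=\max\left\{0,\ q-\gamma p+\frac{(1-q)-\gamma(1-p)}{d+1},\ \frac{d}{d+1}\big((1-q)-\gamma(1-p)\big)\right\}.
$$

*Proof:* Take $X=\Phi$ and $Y=T_B(\Theta^\perp)=\frac{I-d\Phi}{d(d-1)}$. The identity $I-\Phi=(d-1)\Phi+(I-d\Phi)$ gives
$$
\zeta^p=\left(p+\frac{1-p}{d+1}\right)X+\frac{d(1-p)}{d+1}\,Y.
$$
Since $\operatorname{Tr}[P\Phi]=1$ and $\operatorname{Tr}[P]=d$, we have $\operatorname{Tr}[PX]=1$ and $\operatorname{Tr}[PY]=0$. Lemma 1 with $Q=P$ gives the formula. ∎

### B. Proof of Proposition 3

*Upper bound:* Identify $A$ with $B$, and let $\rho_{RB}$ be any input state. Set
$$
X:=\rho_{RB},\qquad Y:=\frac{\rho_R\otimes I_B-\rho_{RB}}{d-1}.
$$
Then
$$
(\mathrm{id}_R\otimes\mathcal A^p_{\mathrm{Dep}})(\rho)=\left(1-p+\frac pd\right)X+\frac{(d-1)p}{d}\,Y.
$$
The operator $Y$ is the partial transpose of a state. This is a standard property of the reduction map [10], whose normalized transpose is a Werner–Holevo channel [11]. To verify it, put $K_{ij}:=|i\rangle\langle j|-|j\rangle\langle i|$. Comparing matrix entries gives
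$$
\sum_{i<j}K_{ij}ZK_{ij}^\dagger=\operatorname{Tr}[Z]\,I-Z^{\mathsf T}
$$
for every operator $Z$ on $B$. Hence
$$
T_B(Y)=\frac1{d-1}\sum_{i<j}(I_R\otimes K_{ij})\,\rho_{RB}\,(I_R\otimes K_{ij})^\dagger\ge0,
$$
and $\operatorname{Tr}[Y]=1$. By Lemma 1, the divergence of the two outputs is at most $e_\gamma\big(1-q+\frac qd\,\big\Vert\,1-p+\frac pd\big)$, which is the stated maximum.

*Lower bound:* Suppose that $\rho_{RB}$ is pure, with Schmidt decomposition $\sum_i\sqrt{\lambda_i}\,|r_i\rangle|s_i\rangle$. The operator
$$
Q:=\sum_i|r_i\rangle\langle r_i|\otimes|s_i\rangle\langle s_i|
$$
belongs to $\mathcal M_{\mathrm{LO}^\star}$ and satisfies
$$
\operatorname{Tr}[Q\rho_{RB}]=\operatorname{Tr}[Q(\rho_R\otimes I_B)]=\sum_i\lambda_i=1.
$$
Thus $\operatorname{Tr}[QX]=1$ and $\operatorname{Tr}[QY]=0$, so equality holds in Lemma 1 for every pure input. ∎
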